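# Optimal Staffing under Priority-Pull Dispatching with Internal Tasks Cannot Be Computed, Even in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Staffing algorithms search for the cheapest workforce that keeps the queues of a service system stable. We ask whether any algorithm can be guaranteed to converge to that workforce. In our model, arrivals are Poisson, queues are unbounded, and each request needs one exponential service. Workers pull requests according to fixed priority lists, without preemption. A worker who finds nothing to pull performs an internal task of exponential duration. We construct a single layout of queues and priority lists for which stability, as a function of the rational rates, is $\Sigma^0_2$-complete. It follows that no algorithm converges to an optimal staffing on all instances, even if it knows the rates and may simulate without limit. We also give two conditions, each of which restores convergence. The first is that every worker completes internal tasks and requests at the same rate. The second is that no candidate staffing is null recurrent; under this condition alone, there is still no valid stopping rule.

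**Keywords:** Service systems, optimal staffing, queue stability, priority dispatching, simulation optimization, undecidability

## 1 Introduction

A service provider has to decide how many workers of each kind to employ under a given dispatching policy. Prasad et al. [2012] treat this as a simulation optimization problem. Besides service-level agreements (SLAs), they impose a *queue stability* constraint, because an SLA measured on completed requests can look healthy while a backlog grows. Their algorithms do not depend on the dispatching policy, and the main advantages claimed over heuristic search are speed and a convergence guarantee.

That guarantee concerns local optima of a model with finite queues. The stability requirement itself concerns queues that may grow without bound. This leaves two questions.

- Can some algorithm converge to the cheapest staffing that is truly stable?
- If an algorithm converges, can it tell when to stop?

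We answer both for a Markovian model of priority-pull (PRIO-PULL) dispatching. The model has one shift, constant demand and no routing between queues, and the dispatching rule has no memory. We show that the answer to the first question is no. The obstacle is the time that workers spend on internal tasks, such as meetings. When these last as long on average as requests, a convergent algorithm exists. One also exists when null recurrent staffings are excluded, but the answer to the second question is then no.

The construction rests on one effect. A worker who faces a backlog never starts a long internal task. That worker therefore keeps a shared high-priority queue short, which frees colleagues for other work. In this way a backlog in one queue can *increase* the service given to another. We turn this effect into a switch with exact rates, and use such switches to make the backlogs run a program.

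## 2 Literature Survey

### 2.1 Service Systems

Cezik and L'Ecuyer [2008] combine simulation with cutting planes to staff multi-skill call centers. Banerjee et al. [2011] simulate dispatching policies for IT services, and Prasad et al. [2012] use that simulator inside smoothed functional staffing algorithms.

Borst et al. [2008] describe the stability region, up to its boundary, for parallel queues in which a longer queue can only reduce the service given to the others. Our Theorem 3 uses the same monotonicity. Mandjes et al. [2016] give simulation tests for instability, with stability and instability defined by drift conditions.

### 2.2 Undecidability of Stability

Gamarnik [2002] proved that stability is undecidable for constrained random walks and for queues under generalized priority policies. Gamarnik and Katz [2009] proved it for multiclass networks under static priorities. Their networks have deterministic arrivals and services, some finite buffers, some zero service times, and a given initial state. Baeumer and Kresin [2026] recently proved undecidability of stationarity for signed ReLU Hawkes processes, which requires control of Poisson noise and of all initial states.

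Our work differs from these in three ways.

1. The system is a Markovian queue with infinite buffers in which every request leaves after one service. Queues interact only by sharing workers.
2. We determine the exact degree of unsolvability. Undecidability rules out algorithms that stop, but it does not rule out algorithms that converge.
3. We carry the result over to staffing optimization and give conditions under which convergence is possible.

We borrow several ideas. Encoding counters in a piecewise linear map is standard; see Blondel et al. [2001]. Our clock is a ring of three inverters, as in a ring oscillator or the repressilator of Elowitz and Leibler [2000]. Bramson [1999] showed that noise can stabilize a network whose fluid model is unstable, and we use a phenomenon of this kind.

## 3 The Setting

A *layout* consists of finitely many queues and workers, with an ordered list of queues for each worker. Requests arrive at queue $i$ in a Poisson process of rate $\lambda_i$. The queues are unbounded.

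On finishing a task, worker $w$ pulls a request from the first nonempty queue on its list and serves it for an exponential time of rate $\mu_w$. We call $\mu_w$ the worker's *speed*. If all queues on the list are empty, the worker performs an internal task for an exponential time of rate $\nu_w$. No task is interrupted. All arrival processes and durations are independent, and all rates are positive rationals.

The state $X(t)$ records the number of waiting requests in each queue and whether each worker is serving a request. We write $|X|$ for the total number waiting. In the *empty state*, $|X|=0$ and all workers are on internal tasks. The system is *stable* if the mean return time to the empty state is finite. Transience and null recurrence also refer to this state.

**Remark 1** *Prasad et al. [2012] use three skill levels and treat internal work as queued requests. Here the lists are arbitrary and internal work is always available.*

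## 4 Problem Formulation

An instance consists of arrival rates, $N$ worker types with their lists and rates, positive rational wages $C_1,\dots,C_N$, and a bound $W_{\max}$. A staffing is a vector $\theta\in\{0,\dots,W_{\max}\}^N$. The problem is

$$\text{minimize } \sum_i C_i\theta_i\quad\text{subject to the system with staffing }\theta\text{ being stable.}\tag{1}$$

We consider only feasible instances. Problem (1) is the case of SLA-constrained staffing in which the SLA targets are vacuous.

An algorithm receives the whole instance and may use random bits, so it can run any simulation. It outputs $\theta(1),\theta(2),\dots$, each in almost surely finite time. It *converges* on the instance if $P(\theta(k)\text{ is optimal})\ge 2/3$ for all large $k$. Convergence to the optimal set, almost surely or in probability, implies this.

A set is $\Sigma^0_2$ if membership has the form $\exists m\,\forall n$ followed by a decidable condition. We use two classical facts [Soare, 1987]. The set FIN of programs that enumerate a finite set is $\Sigma^0_2$-complete. Also, the indicator of a $\Sigma^0_2$-complete set is not the pointwise limit of a computable sequence of guesses.

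## 5 Our Results

**Theorem 1** *There is a fixed layout for which the set of rational rate vectors $(\lambda,\mu,\nu)$ that make the system stable is $\Sigma^0_2$-complete.*

**Theorem 2**

*(a) No algorithm converges on every instance of (1). This holds for a fixed layout with $W_{\max}=1$ and unit wages. With general wages, it remains true if "optimal" is weakened to "stable and within a factor $K$ of optimal", for any fixed $K$.*

*(b) On instances in which no staffing is null recurrent, there is an algorithm whose outputs are almost surely optimal from some point on. No algorithm stops almost surely and returns an optimal staffing with probability at least $2/3$ on all such instances.*

**Theorem 3** *On instances with $\nu_w=\mu_w$ for every worker type, there is a deterministic algorithm whose outputs are optimal from some point on.*

Section 6 gives the construction behind Theorems 1 and 2. The proofs are in Appendix A.

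## 6 Our Construction

### 6.1 A Counter Machine

A counter machine has finitely many states and counters. At each step it observes its state and which counters are zero. It then changes state and adds $-1$, $0$ or $1$ to each counter, keeping them nonnegative. Such machines can simulate any program [Minsky, 1967].

Fix a machine that never halts and has some *flagged* states. On input $e$ it starts in state $\sigma_0$, with $e$ in its first counter and zero in the others. After decoding $e$, it behaves as follows.

- If $e=2i$, it runs the $i$th enumeration program and counts its own steps. When a new element appears at step $t$, it pauses the enumeration and stays flagged at least from step $t$ through step $2^{13t}$. Between these finite pauses it is unflagged.
- If $e=2i+1$, it runs the $i$th program in flagged states. If that program halts, the machine is unflagged from then on.

### 6.2 A Piecewise Linear Map

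Consider nonnegative vectors $q\in\mathbb R^d$ with the following coordinates: a scale $r$, a period $x$, a timer $w$, an alarm $v$, one coordinate $p_\sigma$ per machine state, and one coordinate $y_j$ per counter. State $\sigma$ is represented by $p_\sigma=r$ with the other $p$'s zero. Counter value $k$ is represented by $y_j=2^{-k}r$.

A *mode* $\alpha$ specifies a state $\sigma$ and declares each of $w,y_1,y_2,\dots$ high or low. A high counter is read as zero. Let $\rho_\alpha(q)$ be the maximum of

$$v,\quad x-r,\quad |p_\sigma-r|,\quad p_{\sigma'}\ (\sigma'\ne\sigma),\quad |y-r|\ (y\text{ high}),\quad y-r/2\ (y\text{ low}),$$

where $y$ ranges over the timer and the counters. Put $\rho=\min_\alpha\rho_\alpha$ and $G=16^3$. Each mode has a linear map $L_\alpha$, whose unlisted outputs are zero.

- **Count** ($w$ low). Keep $r$ and $x$, multiply $w$ by $16$, and perform one machine step. Thus the $p$-coordinate of the next state becomes $r$, and each $y_j$ is doubled, kept or halved.
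- **Restart** ($w$ high, $\sigma$ flagged). Set $r'=p'_{\sigma_0}=Gr$, $x'=w'=Gx/16$, $y_1'=2^{-e}Gr$, and $y_j'=Gr$ for $j>1$.
- **Stop** ($w$ high, $\sigma$ unflagged). Set $L_\alpha=0$.

Define $F(q)$ by

$$F_v=20G\min\{r,(\rho-r/20)^+\},\qquad F_i=\max_\alpha\big((L_\alpha q)_i-5G(\rho_\alpha-r/10)^+\big)^+\quad(i\ne v).$$

Extend it to $\mathbb R^d$ by $F(u)=F(u^+)$. The map $F$ is nonnegative, Lipschitz and positively homogeneous.

Differences of maxima of linear forms are closed under linear combinations and maxima, since $\max(f-g,f'-g')=\max(f+g',f'+g)-(g+g')$. We can therefore compute finite families $A_i^\pm$ of rational linear forms with

$$F_i(u)=\max_{\ell\in A_i^+}\ell(u)-\max_{\ell\in A_i^-}\ell(u).\tag{2}$$

Only the coefficients of these forms depend on $e$.

### 6.3 Relays

We build the system from *main queues*. Main queue $j$ has arrival rate $a_j+1$ and owns a *relay*. The relay is specified by a number $\beta_j\ge1$ and by *strengths* $\kappa_{jy}\ge1$ towards some target queues $y$. For other queues put $\kappa_{jy}=0$. Let

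$$\kappa_j=\sum_y\kappa_{jy},\qquad s_j=2(1+\beta_j+\kappa_j),\qquad m_j=(\beta_j+\kappa_j)s_j .$$

The relay consists of:

- a *gate* queue $g_j$ with arrival rate $m_j+s_j/2$;
- a *buffer* queue $b_j$ with arrival rate $\beta_j$;
- a worker called the *monitor*, with list $(g_j,j)$, speed $s_j$ and internal rate $\nu$;
- for each target $y$, a *helper* with list $(g_j,b_j,y)$, whose speed and internal rate both equal $m_j\kappa_{jy}/\kappa_j$.

The small number $\nu\le1$ is chosen last, in Lemma 7.

Informally, while $j$ is backlogged the monitor keeps the gate short. Once the buffer has drained, each target $y$ is served at rate exactly $\kappa_{jy}$. When $j$ is kept short, the monitor is usually on an internal task and the gate occupies the helpers. The buffer absorbs the few pulls that get past the gate.

### 6.4 The Service System

Indices $n$ are taken modulo 3. For each $n$, the main queues are a *clock* $c_n$, a *trigger* $z_n$ and a *bank* of *registers*. We write $b_n$ for the buffer of $c_n$.

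Bank 0 has registers $0,1,\dots,d$. Bank 1 has one register for each occurrence of a form in (2). Bank 2 has registers $(i,+)$ and $(i,-)$ for $1\le i\le d$. Each register $l$ has a *rule* $\tau_l(\mathbf t)$, where $\mathbf t$ is a vector indexed by the preceding bank and $\bar t$ is its mean:

$$\begin{aligned}
\text{bank 1:}\quad&\tau_\ell=\bar t-\ell(t_1-t_0,\dots,t_d-t_0)/\gamma,\\
\text{bank 2:}\quad&\tau_{i,\pm}=\max_{\ell\in A_i^\pm}t_\ell,\\
\text{bank 0:}\quad&\tau_0=\bar t,\qquad \tau_i=\bar t+(t_{i,+}-t_{i,-})/\gamma^2 .
\end{aligned}\tag{3}$$

Choose an integer $\gamma\ge2$ so large that each linear rule is an average $\sum_i\omega_{li}t_i$ with all $\omega_{li}\ge1/\gamma$. Put

$$a=2\gamma,\qquad L=2a+2,\qquad \eta=1/(100\gamma),\qquad M=400\gamma/\eta .$$

The *dependants* of $c_n$ are the registers of bank $n-1$, the buffers of the registers of bank $n+1$, the triggers $z_{n-1}$ and $z_{n+1}$, and the buffer of $z_n$. Every queue other than the gates, the clocks and the $b_n$ is a dependant of some clock. The relays are as follows.

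| Main queue $j$ | $a_j$ | $\beta_j$ | Targets and strengths |
|---|---|---|---|
| clock $c_n$ | $1$ | $\beta$ | $c_{n-1}$: $M$. Each register of bank $n$: $a+2$. Each dependant of $c_n$: $LM$. |
| register $i$ of bank $n$ | $a$ | $1$ | $z_n$: $3$. Register $l$ of bank $n+1$: $a\omega_{li}$ if $\tau_l$ is linear, and $a$ if $\tau_l$ is a maximum that involves $t_i$. |
| trigger $z_n$ | $1$ | $1$ | $b_{n+1}$: $Z$. |

Here $\kappa^*$ is the largest total strength of a clock, $\beta=25\gamma(\kappa^*+1)$ and $Z=\beta/\eta$. Call this system $\mathcal S_e$. Its layout does not depend on $e$.

The clocks take turns. During the turn of $c_n$, bank $n$ drains, and the times at which its registers empty are written into bank $n+1$. The trigger then ends the turn. Three turns apply $F$ once.

**Proposition 4** *The rates of $\mathcal S_e$ are computable from $e$. Consider the machine on input $e$.*

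*(a) If it is flagged at only finitely many steps, then $\mathcal S_e$ is stable.*

*(b) If, for infinitely many $t$, it is flagged at all steps in $[t,2^{13t}]$, then $\mathcal S_e$ is not stable.*

*(c) If it is flagged from some step on, then $\mathcal S_e$ is transient.*

## 7 Conclusions

For priority-pull dispatching with internal tasks and unbounded queues, no staffing algorithm can have an unconditional guarantee of convergence to the optimum. Any such guarantee needs an assumption on the system, and Theorems 2(b) and 3 give two that suffice.

The hard instances have many skills and satisfy exact relations among their rates. Our proofs do not cover generic rates, three nested skill levels, earliest-deadline-first dispatching, or workers who wait idly for the next request.

## A Appendix: Stability Analysis

Section A.1 establishes the basic properties of $F$ and of the relays. Section A.2 shows that the system iterates $F$ after a start from any large state. Section A.3 proves Proposition 4, and Section A.4 proves the theorems.

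We denote the length of a queue by its name, and use the maximum norm $|u|$ on $\mathbb R^d$. Positive constants $c,C$ and those implicit in $O(\cdot)$ may depend on $\mathcal S_e$. We write $A\asymp B$ if $cB\le A\le CB$.

### A.1 The Map and the Relays

Call $q\ge0$ *legible* if $\rho(q)\le r/10$.

**Lemma 5** *If $\rho_\alpha(q)\le r/10$, then $F(q)$ agrees with $L_\alpha q$ outside the alarm coordinate. If $\rho_\alpha(q)\le r/20$, then $F(q)=L_\alpha q$. If $q$ is not legible, then $F^3(q)=0$.*

*Proof:* Every coordinate of $q$ is at most $r+\rho_\alpha$, so every coordinate of $L_\alpha q$ is at most $G(r+\rho_\alpha)$. Hence the term of mode $\alpha$ in $F$ vanishes when $\rho_\alpha\ge0.4r$. If $\rho_\alpha\le r/10$, the definition gives $\rho_{\alpha'}\ge0.4r$ for all other modes. This proves the first two claims.

If $\rho>r/10$, then $F_v(q)\ge Gr\ge F_r(q)$. All mode terms therefore vanish at $F(q)$, so $F^2(q)$ has scale zero. The map $F$ sends every vector of scale zero to $0$. ■

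**Noise.** Consider a time window of length $O(R)$ that starts at a stopping time. We use finitely many martingales, started at zero at the beginning of the window. They are the compensated counts of arrivals and task completions in the sets of states named below, and the Dynkin martingales of the test functions in Lemma 7. All have bounded jumps, which occur at a bounded rate. Let $\xi$ be one plus the largest absolute value that any of them takes in the window. By Doob's inequality,

$$P(\xi>\zeta\sqrt R\mid\text{the past})\le C/\zeta^2\qquad(\zeta\ge2).\tag{4}$$

Estimates in terms of $\xi$ are pathwise, so they hold on random subintervals too. We write $\Delta$ for the increment over a subinterval. The part of any internal task that lies in the window has length $O(\xi)$, since the worker's completion count is constant during it.

Given a bound $E$ on initial errors, put $\varepsilon=E+\xi$. We write $A\lesssim B$ for $A\le B+O(\varepsilon)$, and $A\approx B$ for $|A-B|=O(\varepsilon)$.

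For a main queue $j$, define

$$I_j(t)=s_j\int_0^t\mathbf 1\{g_j=0\},\qquad U_j(t)=\frac{m_j}{\kappa_j}\int_0^t\mathbf 1\{g_j=b_j=0\}.$$

Up to $O(\xi)$, the relay attempts $\kappa_{jy}\Delta U_j$ pulls from target $y$. We call it *silent* on an interval where $\Delta U_j\approx0$. Let $D_j$ count the requests removed from $b_j$ by other relays. Then

$$\Delta b_j=\beta_j\Delta t-(\beta_j+\kappa_j)\Delta I_j+\kappa_j\Delta U_j-\Delta D_j+O(\xi),\qquad \kappa_j\Delta U_j\le(\beta_j+\kappa_j)\Delta I_j.\tag{5}$$

**Lemma 6** *On every interval $[t_0,t]$, we have $g_j(t)\le(g_j(t_0)-\Delta t)^++O(\xi)$ and*

$$\Delta I_j\le\Delta t+O(\xi),\qquad \Delta j\ge a_j\Delta t-\sum_i\kappa_{ij}\Delta U_i-O(\xi).\tag{6}$$

*If $j>0$ throughout and $g_j(t_0)\approx0$, both bounds in (6) are equalities up to $O(\varepsilon)$.*

*Proof:* Drop the index $j$ from the relay. While $g>0$, the monitor starts no internal task. After time $O(\xi)$, the gate therefore has drift $-s/2\le-1$. Applying this from the last zero of $g$, or from $t_0$ if there is none, gives the first bound.

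The gate is served at rate at most $m+s=s^2/2$. Hence $\Delta g\ge\frac s2(\Delta I-\Delta t)-O(\xi)$. Since $\Delta g\le O(\xi)$, this bounds $\Delta I$. The monitor pulls at most $\Delta I+O(\xi)$ requests from $j$, which bounds $\Delta j$.

If $j>0$ throughout, the monitor serves requests for all but $O(\xi)$ time, and every pull from $j$ succeeds. Also $\Delta g\approx0$. Each inequality is then an approximate equality. ■

When the gates are $\approx0$, considering the last zero of a queue gives two further consequences.

- **(R1)** A main queue $j$ is $\approx$ the reflection at zero of the path $j(0)+a_jt-\sum_i\kappa_{ij}U_i(t)$.
- **(R2)** While $j>0$, we have $\Delta b_j\approx-\kappa_j\Delta t+\kappa_j\Delta U_j-\Delta D_j$, and so $b_j(t)\lesssim(b_j(t_0)-\kappa_j\Delta t)^+$. If $b_j(t_0)\approx0$, then $\Delta U_j\gtrsim\Delta t$, with $\approx$ when $\Delta D_j\approx0$.

Say that main queue $j$ is *held by* main queue $i$ on an interval if $\kappa_{ij}>a_j+1$, if $i>0$ throughout, and if $j,g_i,b_i\approx0$ at the start.

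**Lemma 7** *One can compute a rational $\nu>0$ with the following property. If $j$ is held on $[0,T]$, then for $t\le T$,*

$$\kappa_jU_j(t)\le(\beta_j+\kappa_j)I_j(t)\lesssim t/4.$$

*If also $D_j(t)\lesssim t/4$ on $[0,T]$, then the relay of $j$ is silent and $\beta_jt/2\lesssim b_j(t)-b_j(0)\lesssim\beta_jt$.*

*Proof:* In this proof, the constants that multiply $t$ are explicit functions of the rates other than $\nu$. Let $i$ hold $j$. Let $\mu=m_i\kappa_{ij}/\kappa_i$ be the speed of the helper with list $(g_i,b_i,j)$, and put

$$W=\frac{g_i}{m_i+s_i}+\frac{b_i}{m_i}+\frac j\mu .$$

After time $O(\xi)$, the monitor of $i$ is always serving requests. Whenever $W>0$, its drift is then at most

$$-\frac1{s_i}+\frac{\beta_i}{m_i}+\frac{a_j+1}{\mu}=\frac{\kappa_i}{m_i}\Big(\frac{a_j+1}{\kappa_{ij}}-1\Big)<0 .$$

Let $\phi(0)=0$ and $\phi'(x)=\min(x/H,1)$. The drift of $\phi(W)$ is at most $-c\mathbf 1\{W>H\}+C/H$. So the time spent with $W>H$ is $\lesssim Ct/H$.

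Let $O_l$ be the time during which the monitor of $j$ is serving a request, $g_j=0$, and $g_i+b_i+j=l$. From such a state with $l\ge1$, a completion by the above helper leads to the corresponding set for $l-1$. Entrances to a set exceed exits by at most one. Thus $\mu O_l\lesssim\Lambda O_{l-1}$, where $\Lambda$ bounds the total event rate. The monitor of $j$ starts $\lesssim\nu t$ internal tasks, so $s_jO_0\lesssim\nu t$. Hence the time with $W\le H$, $g_j=0$ and this monitor serving a request is $\lesssim C_H\nu t$.

Next let $f=\big(m_j/(m_j+s_j/2)\big)^{g_j}$ while the monitor of $j$ is on an internal task, and $f=0$ otherwise. During internal tasks, $f$ has drift at most $-(s_j/2)\mathbf 1\{g_j=0\}$. It gains at most one when an internal task starts. So the time with $g_j=0$ and the monitor on an internal task is $\lesssim C\nu t$.

Adding the three bounds, and choosing first $H$ and then $\nu$, proves the first claim for all of the finitely many pairs $(i,j)$.

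For the second claim, note that $U_j$ increases only when $b_j=0$. At such a time, (5) gives $\kappa_jU_j(t)\lesssim t/4+t/4-\beta_jt\le0$. So the relay is silent, and (5) gives the bounds on $b_j$. ■

The *excess* of a dependant $y$ of $c_n$ is $(y-Lc_{n-1})^+$. We write $U_n$ for $U_{c_n}$.

**Lemma 8** *An excess with initial value $E_0$ is at most $(E_0-t)^++O(\xi)$ at time $t$.*

*Proof:* A dependant has arrival rate at most $L-1$. While $y>0$, we therefore have $\Delta y\le(L-1)\Delta t-LM\Delta U_n+O(\xi)$. By (6), $\Delta c_{n-1}\ge\Delta t-M\Delta U_n-O(\xi)$. So $\Delta(y-Lc_{n-1})\le-\Delta t+O(\xi)$. Apply this from the last zero of $y$, or from time $0$. ■

### A.2 Phases and Rounds

A state is *ready for phase $n$ with error $E$* if all gates, all excesses, $c_{n-1}$ and $b_n$ are at most $E$. Its *size* is $P=c_n$. It is *regular* if, in addition,

$$c_{n+1},\,b_{n-1}\le E,\qquad \beta P/3\le b_{n+1}\le2\beta P,\qquad\text{each register of bank }n\text{ is at most }2aP.$$

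Phase $n$ ends at the first time $T$ at which $c_n=0$. In the next two lemmas we assume $\varepsilon\le\varepsilon_0P$, for a sufficiently small constant $\varepsilon_0$. Their noise windows close at the end of the phase or round, or at time $C|X(0)|$ if that is earlier. For a regular state, $|X|\asymp P$.

**Lemma 9** *From a ready state, $cP\le T\le C|X(0)|$. Moreover:*

*(i) On $[0,T]$, we have $b_n,c_{n-1}\approx0$, and all dependants of $c_n$ are $\approx0$. The clock $c_n$ holds $c_{n-1}$ and those dependants that are main queues.*

*(ii) On $[0,T]$, the relay of $c_{n-1}$ is silent, $\beta t/2\lesssim b_{n-1}(t)-b_{n-1}(0)\lesssim\beta t$, and $c_{n+1}(t)\approx c_{n+1}(0)+t$.*

*(iii) At time $T$, the state is ready for phase $n+1$ with error $O(\xi)$, and $c_{n-1},b_n=O(\xi)$. It is regular if $c_{n+1}(0),b_{n-1}(0)\le E$.*

*Proof:* Service rates are bounded, so $T\ge cP$. Before $T$ we have $c_n>0$. Then (R2) gives $b_n\approx0$ and $\Delta U_n\gtrsim\Delta t$, and (R1) gives $c_{n-1}\approx0$. Lemma 8 completes (i).

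The only other relay that serves $b_{n-1}$ is that of $z_{n+1}$, which is held. Lemma 7 bounds its output by $t/4+O(\varepsilon)$. A second use of Lemma 7 gives the claims about $U_{n-1}$ and $b_{n-1}$. The only relay that targets $c_{n+1}$ is that of $c_{n-1}$, so (R1) completes (ii).

Thus $c_{n+1}>0$ after time $C\varepsilon$. By (R2), $b_{n+1}$ empties within time $C|X(0)|$, and afterwards $\Delta U_{n+1}\gtrsim\Delta t$. Since

$$c_n(t)\approx P+t-MU_{n+1}(t),\tag{7}$$

we get $T\le C|X(0)|$.

The phase lasts a large multiple of $\varepsilon$. Within time $O(\varepsilon)$, the gates and excesses fall to $O(\xi)$ by Lemmas 6 and 8. Then $b_n$ does so by (R2), and then $c_{n-1}$ by (R1). They stay $O(\xi)$ until $T$. By (7), $U_{n+1}$ must increase after this initial period. So $b_{n+1}$ is zero at some later time, and it stays $O(\xi)$ from then on. The final state is therefore ready.

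Finally, suppose $c_{n+1}(0),b_{n-1}(0)\le E$. Bank $n+1$ consists of dependants of $c_{n-1}$, so it starts at $\approx0$ and ends at $\lesssim aT$. By (ii), the new size is $\approx T$ and $\beta T/2\lesssim b_{n-1}(T)\lesssim\beta T$. This gives regularity. ■

In a regular state, let $t_i$ be half the length of register $i$ of bank $n$. Put $t^*=\max_i t_i$ and $V=P+4t^*$. Then $t^*\le2\gamma P$ and $V\asymp P$. For $n=0$, the *value* of the state is $u=(t_i-t_0)_{1\le i\le d}$. A *round* consists of phases 0, 1 and 2.

**Lemma 10** *A round that starts from a regular state takes time $\asymp P$, and $0<|X|\le CP$ before it ends. It ends in a regular state with error $O(\xi)$ and size $\asymp P$, for which*

$$u'\approx F(u),\qquad V'\le V/2+C|u|.\tag{8}$$

*Proof:* Consider phase $n$. Let $S$ be the first time at which $b_{n+1}=0$. Then $U_{n+1}(S)=0$, so $S<T$ by (7). Since $c_{n+1}(0)\approx0$, the dependants of $c_{n-1}$ start at $\approx0$. These include bank $n+1$, the buffers of bank $n$, and $z_n$.

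*Bank $n$ drains.* The trigger $z_{n-1}$ is held. The only other relay that serves its buffer is that of $c_{n-1}$, which is silent. So the relay of $z_{n-1}$ is silent by Lemma 7, and (R2) gives $U_n(t)\approx t$. Similarly, the registers of bank $n-1$ are held and $U_{n+1}(S)=0$, so their relays are silent on $[0,S]$.

By (R1), register $i$ of bank $n$ has length $\approx2(t_i-t)^+$ on $[0,S]$. It is positive until time $t_i-O(\varepsilon)$, and is held by $c_n$ from $t_i$ on. Its buffer receives $\approx0$ outside service. By (R2) and Lemma 7, its output is

$$U_i(t)\approx\min(t,t_i).\tag{9}$$

This holds on $[0,S]$. We show next that $S>t^*$, and it then holds on $[0,T]$.

*The trigger ends the phase.* Until time $\min(S,t^*)-O(\varepsilon)$, a longest register holds $z_n$. The trigger's relay therefore removes $\lesssim t/4$ requests from $b_{n+1}$. By (R2),

$$b_{n+1}(t)\gtrsim\beta P/3-(\kappa^*+1)2\gamma P=(1/3-2/25)\beta P\qquad(t\le\min(S,t^*)).$$

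Hence $S>t^*$ and $b_{n+1}(t^*)\ge\beta P/4$.

On $[t^*,S]$ we have $z_n\approx t-t^*$. The buffer of $z_n$ is $\approx0$, because it is a dependant of $c_n$. By (R2), (5) and (6), $b_{n+1}$ now falls at a rate between $Z$ and $Z+1+\kappa^*\le2Z$. Therefore

$$\eta P/9\le S-t^*\le3\eta P.\tag{10}$$

In particular $S\le3\gamma P$. By (7) and (R2), $MU_{n+1}(T)\approx P+T$ and $T-S\lesssim U_{n+1}(T)$. The choice of $M$ gives

$$U_{n+1}(T)\le\eta P/50,\qquad T\le t^*+4\eta P.\tag{11}$$

*Bank $n+1$ is written.* By (R1) and (9), its register $l$ is $\approx$ the reflection of

$$at-\sum_i\kappa_{il}\min(t,t_i)-(a+2)U_{n+1}(t).$$

For a linear rule, this path is nondecreasing on $[0,S]$. For a maximum rule, it is nonincreasing until $\tau_l(\mathbf t)$ and then has slope $a$ until $S$. In both cases the reflection equals $a(t-\tau_l(\mathbf t))$ on $[t^*,S]$. By (10) and (11),

$$\text{every register of bank }n+1\text{ is at least }a\eta P/15\text{ throughout }[S,T].\tag{12}$$

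No further reflection occurs, so the new half-lengths are

$$t'_l\approx\gamma T-(\gamma+1)U_{n+1}(T)-\gamma\tau_l(\mathbf t).\tag{13}$$

The first two terms do not depend on $l$. Apply (13) three times with the rules (3). Up to an additive constant common to the bank, bank 1 receives $\ell(u)$ and bank 2 receives $-\gamma\max_{\ell\in A_i^\pm}\ell(u)$. By (2), bank 0 receives the value $F(u)$.

Finally, let $\delta=t^*-\min_it_i$. By (11) and (13), the phase ends with size $\lesssim t^*+4\eta P$ and with $\max_l t'_l\lesssim\gamma(\delta+4\eta P)$. So it replaces $V$ by at most $V/4+4\gamma\delta$. In each of the three phases $\delta\lesssim C|u|$, which proves (8). The clock $c_n$ is positive during phase $n$, so the system does not empty. ■

**Lemma 11** *Start from any state with $|X|=R$, where $R$ is large. Suppose $\xi\le R^{0.6}$ on a window of length $CR$. Within this window, either $|X|\le R/2$ at some time, or the system reaches a regular state for phase 0 with size $\asymp R$ and error $O(R^{0.6})$.*

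*Proof:* Suppose $|X|$ stays above $R/2$. After time $R$, all gates and excesses are $O(\xi)$. Put $Y_n=c_{n-1}+b_n$. From then on, $Y_0+Y_1+Y_2\ge cR$.

We claim that some $Y_n$ is at most $R^{0.7}$ within a further time $O(R)$. Suppose not. Whenever $c_{n-1}\le R^{0.7}$, we then have $b_n>0$, so $U_n$ is constant. By (6), every clock is permanently positive after time $R^{0.7}$. By (R2), every $b_n$ is $O(\xi)$ after time $O(R)$. By (R1), every clock then falls to $O(\xi)$ in time $O(R)$. This is a contradiction.

Fix a small constant $\varepsilon_1$. When $Y_n\le R^{0.7}$, either $Y_{n+1}\le\varepsilon_1Y_{n+2}$ or $Y_{n+1}\ge c\varepsilon_1R$. After relabelling, we have in both cases $Y_n\le\varepsilon_1Y_{n+1}$ and $Y:=Y_{n+1}\asymp R$.

If $c_n\ge Y/2$, the state is ready with error $O(\varepsilon_1Y+\xi)$. Otherwise $b_{n+1}\ge Y/2$, so $b_{n+1}$ stays positive for time $cY$, with $c$ independent of $\varepsilon_1$. During this time $c_n$ grows at rate one and is positive after time $O(\xi)$. By (R1) and (R2), $Y_n$ stays $O(\varepsilon_1Y+\xi)$. We again reach a ready state, of size at least $cY/2$.

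For small $\varepsilon_1$, Lemma 9 applies. Two phases produce a regular state, and at most two more lead to phase 0. ■

The next lemma shows that Poisson noise prevents the timer from staying near zero.

**Lemma 12** *Consider regular states for phase 0 with size $\asymp R$ and error $O(R^{0.6})$. There is a constant $\zeta_0$, and for every $A$ a constant $p(A)>0$, such that the following holds for large $R$. With probability at least $p(A)$, the state two rounds later has error at most $\zeta_0\sqrt R$ and timer value $u_w\ge A\sqrt R$.*

*Proof:* By (4), choose $\zeta$ so that the event $\mathcal G$ that $\xi\le\zeta\sqrt R$ in both rounds has probability at least $1/2$. On $\mathcal G$, the final error is $O(\sqrt R)$. Also the final $u_w$ is at least $-C\sqrt R$, because $F\ge0$.

Let $S$ and $T$ be as in Lemma 10, for the last phase. The time $S$ is a stopping time. On $\mathcal G$ we have $T-S\asymp R$, since $c_n(S)\ge cR$. By (12), the timer register stays above $cR$ on $[S,T]$.

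From time $S$ on, run an auxiliary system with the same randomness, in which the timer register is treated as never empty. This system is independent of the later arrivals to that register. It agrees with the real system as long as the real register is positive.

Let $\mathcal G'$ be the following event, defined in the auxiliary system with those arrivals replaced by their mean: $T-S\asymp R$, the register stays above $cR/2$ on $[S,T]$, the final $u_w$ is at least $-C'\sqrt R$, and the other queues have final error $O(\sqrt R)$. With suitable constants, $\mathcal G\subset\mathcal G'$.

Condition on the past and on the auxiliary system, on $\mathcal G'$. The number of omitted arrivals is Poisson with mean $\asymp R$. By the central limit theorem and Doob's inequality, with probability at least $2p(A)>0$ it exceeds its mean by $2(A+C')\sqrt R$, while the arrival path stays within $R^{0.6}$ of its mean. The two systems then agree, and $u_w\ge A\sqrt R$. The register's excess is zero, because its length is below $2ac_0$. ■

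### A.3 Proof of Proposition 4

**Part (a).** Let the machine be unflagged from step $n_0\ge1$ on. We prove the following claim for some constant $C_1$.

> $(*)$ Uniformly over initial states with $|X|=R$, with probability tending to one as $R\to\infty$, $|X|$ falls to $R/2$ before time $R\log^2R$ and before reaching $C_1R$.

This implies stability by Foster's argument. Let $\tau$ be the earliest of the three times in $(*)$. For large $R$,

$$E|X(\tau)|^2+E\tau\le R^2/4+o(R^2)\le R^2 .$$

Iterating shows that a fixed finite set is reached in mean time at most $|X(0)|^2$. Each state has finitely many successors, and the empty state is accessible from every state. So the mean return time to the empty state is finite.

To prove $(*)$, use Lemma 11 to start from a regular state, and stop as soon as $|X|\le R/2$. We follow $O(\log R)$ rounds, containing at most $n_0+1$ restarts. By (4), with probability $1-o(1)$ each has $\xi\le R^{0.6}$. Each round then applies $F$ with error $O(R^{0.6})$. The scale $r$ grows, beyond these errors, only at restarts, so (8) keeps $P\asymp R$. This gives the required bounds on the time and on $|X|$. It remains to show that the run stops.

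*Step 1: small values cause a collapse.* Suppose $|u^+|\le\rho_0R$. Since $F$ is Lipschitz and $F(0)=0$, (8) gives, after $k$ rounds,

$$V\le C2^{-k}R+C^k(\rho_0R+R^{0.6}).$$

Choose $k$ and then $\rho_0>0$ so that this forces $|X|\le R/2$.

By Lemma 5, such a small value occurs within three rounds of an illegible $u^+$ or of a stop. We may therefore assume that every round is a count or a restart, and that $r\ge\rho_0R/2$.

*Step 2: runs of counts are short.* Fix $\delta>0$. We show that, with probability at least $1-\delta-o(1)$, a run of consecutive counts has length at most

$$\tfrac18\log_2R+C_\delta .\tag{14}$$

Let $A$ be large. By Lemma 12, with probability at least $1-\delta/2$, within a bounded number of rounds the run ends or reaches a state with $w\ge A\sqrt R$ and error at most $\zeta_0\sqrt R$. Number the rounds from this state by $i=0,1,\dots$.

Let $c_2$ be a small constant. By (4), the probability that some round $i$ has $\xi>c_2A2^i\sqrt R$ is at most $C/(c_2A)^2$. Take $A\ge\zeta_0/c_2$ so large that this is below $\delta/2$. Outside this event, each count satisfies

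$$w_{i+1}\ge16w_i-Cc_2A2^i\sqrt R .$$

For small $c_2$, this gives $w_i\ge16^iA\sqrt R/2$. A count requires $w\le0.6r\le CR$, which proves (14).

*Step 3: there are at most $n_0$ restarts.* A restart writes the initial machine configuration, with error $O(R^{0.6})$. Each count at most doubles the error in a counter and adds $O(R^{0.6})$. Under (14), the errors in the counters, state coordinates, scale and period remain $O(R^{0.725})=o(r)$. A legible mode must then give the true state and the true zero tests. So, after any restart, $i$ counts simulate exactly $i$ machine steps.

Initially $x\le1.1r$, and every restart divides $x/r$ by $16$. After restart number $n_0$, we thus have $w/r\le1.1\cdot16^{-n_0}+o(1)$. The timer cannot be high after fewer than $n_0$ further counts. After $n_0$ or more counts, the machine is unflagged. So no further restart occurs.

There are thus at most $n_0+1$ runs of counts before the collapse of Step 1. Since $\delta$ is arbitrary and $C_1$ does not depend on it, $(*)$ follows.

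**Parts (b) and (c).** Take a large $t$ such that the machine is flagged on $[t,2^{13t}]$. Let $u$ represent the initial machine configuration, with $r=16^{3t}$, $x=w=16^{2t}$ and $v=0$. Consider the state in which $c_0=r$, $b_1=\lceil\beta r\rceil$, register $i\ge1$ of bank 0 has length $2u_i$, and all other queues are empty. It is regular with error zero. From the empty state it is reached by arrivals alone with probability at least $\exp(-C2^{12t})$.

Without errors, $F$ would run through epochs $k=t,t+1,\dots,2^{13t}$. Epoch $k$ has $r=16^{3k}$ and $x=16^{2k}$. It consists of $k$ counts, after which $w=r$, and then one restart.

We show by induction that the system follows this orbit. By (8) and $|u|\le2\gamma P$, the size in epoch $k$ is $\asymp16^{3k}$, uniformly in $t$. Require $\xi\le16^{1.8k}$ in each round of that epoch. By (4), the probability that this ever fails is at most

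$$C\sum_{k\ge t}(k+1)16^{-0.6k}<1/2 .$$

The coordinates $r,x,w$ are at least of order $16^{2k}$, and the maps $L_\alpha$ rescale them exactly. Their accumulated relative error is therefore at most $C\sum_{k\ge t}(k+1)16^{-0.2k}$, which is small for large $t$. The counters and state coordinates are rewritten from $r$ at each restart. They deviate from their intended multiples of $r$ by $O(k2^k16^{1.8k})=o(r)$. The alarm is $O(16^{1.8k})$. So the intended mode always has $\rho_\alpha\le r/20$, and Lemma 5 continues the induction.

The system does not empty during these rounds, and the last one takes time at least $c\,16^{3\cdot2^{13t}}$. The mean return time to the empty state is thus at least

$$c\exp(-C2^{12t})\,16^{3\cdot2^{13t}}.$$

This is unbounded over the admissible $t$, which proves (b). In case (c), the same induction continues through all $k\ge t$. With positive probability the system never returns to the empty state, so it is transient. ■

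### A.4 Proofs of the Theorems

**Proof of Theorem 1.** Uniformize the chain, and let $\tau$ be the return time to the empty state. Stability says that there is an integer $B$ with $\sum_{k\le n}P(\tau>k)\le B$ for all $n$. These sums are computable rationals, so stability is $\Sigma^0_2$.

By Section 6.1 and Proposition 4, $\mathcal S_{2i}$ is stable if and only if $i\in\mathrm{FIN}$. All these systems have the same layout. ■

**Proof of Theorem 2.** Give every worker of $\mathcal S_e$ its own type, and put $W_{\max}=1$. Add one *reserve* type, whose list contains all queues except the gates. Its speed and internal rate both exceed the total arrival rate by one.

The workers of a relay have total speed $m_j+s_j$, and each has speed at least $s_j$. If one is omitted, the capacity at the gate is below its arrival rate $m_j+s_j/2$, and the system is transient. So every stable staffing contains all workers of $\mathcal S_e$.

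If the reserve is added to them, the total length of the non-gate queues has drift at most $-1$ when positive. The bound on the gates in Lemma 6 is unchanged. So $|X|$ falls from $R$ to $O(\xi)$ by time $R$, and $(*)$ gives stability. Hence the optimal staffing omits the reserve if and only if $\mathcal S_e$ is stable.

(a) Suppose an algorithm converges. For $e=2i$, compute to within $1/12$ the probability that $\theta(k)$ omits the reserve. This is possible by enumerating its random bits, since $\theta(k)$ is produced almost surely. Comparing the result with $1/2$ gives computable guesses that converge to the indicator of FIN, which is impossible.

For the approximate version, give the reserve a wage greater than $K$ times the sum of all other wages. A stable staffing within a factor $K$ of optimal is then optimal.

(b) Simulate the uniformized chain of each staffing from the empty state. At stage $k$, declare a staffing stable if its chain visits the empty state between steps $k$ and $2k$. Output a cheapest staffing so declared, or any staffing if there is none. A positive recurrent chain passes this test for all large $k$, by the strong law for its return times. A transient chain fails it for all large $k$. There are finitely many staffings, so the outputs are eventually optimal.

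For $e=2i+1$, the system $\mathcal S_e$ is stable if program $i$ halts, and transient otherwise. The corresponding instance has no null recurrent staffing. An algorithm that stops and is correct with probability at least $2/3$ would decide the halting problem, by the enumeration used in (a). ■

**Proof of Theorem 3.** Fix a staffing. If some queue is on no worker's list, the staffing is unstable, so assume otherwise. Since $\nu_w=\mu_w$, the queue lengths alone form a Markov chain. After uniformization, its steps are independent and identically distributed arrivals and attempted pulls.

Couple the chains $Q^x$ from all initial vectors $x$ by using the same steps. Suppose $x\le x'$ and a worker pulls from queue $i$ in $x'$. If $x_i>0$, the worker also pulls from $i$ in $x$. If $x_i=0$, the order is preserved whatever happens in $x$. Hence $Q^x\le Q^{x'}$ at all times, and $|Q^{x'}|-|Q^x|$ never increases, where $|\cdot|$ is the total length.

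With $\mathbf e_i$ the unit vectors, consider the decidable condition

$$E\,|Q_k^{k\mathbf e_i}|<k\quad\text{for every queue }i.\tag{15}$$

Suppose (15) holds for some $k$. Any $x$ outside a finite set has some $x_i\ge k$. The coupling gives

$$E|Q_k^x|\le|x|-k+E|Q_k^{k\mathbf e_i}|\le|x|-c .$$

Foster's criterion gives stability.

Conversely, suppose the staffing is stable. Queue $i$ is nonempty in $Q^{k\mathbf e_i}$ before each of the first $k$ steps. So $|Q^{k\mathbf e_i}|-|Q^0|$ drops by one whenever $Q^0$ is empty and a worker with $i$ on its list attempts a pull. By ergodicity, the expected number of such steps is at least $ck$ for large $k$. Also $E|Q_k^0|=o(k)$, because $|Q_k^0|/k$ is at most one and tends to zero in probability. Hence $E|Q_k^{k\mathbf e_i}|\le k-ck+o(k)$, and (15) holds for all large $k$.

At stage $k$, output a cheapest staffing that satisfies (15), or any staffing if there is none. For all large $k$, this output is optimal. ■
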